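# The Price of Heterogeneity in Property Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal estimators of distribution properties are designed for identically distributed samples. We study data that come instead from many different sources, with $c$ draws from each, where the target is a property of the average distribution. We determine the worst-case cost of this heterogeneity over all properties that are Lipschitz in total variation. Suppose that $n$ i.i.d. samples give accuracy $\varepsilon$. We show that *(i)* $O(n\log n/\varepsilon)$ heterogeneous samples give accuracy $3\varepsilon$, on any alphabet and even when $c=1$, *(ii)* the plug-in estimator achieves this, and *(iii)* the worst-case sample size is $\Theta(n\min\{\log n/\varepsilon,\ n^{1/c}\})$ for all $c\le\log n$ and all small $\varepsilon\ge n^{-1/3}$. The first two findings also show that, for i.i.d. data at constant accuracy, no estimator of a Lipschitz property improves on the worst-case sample size of plug-in by more than a logarithmic factor.

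## 1 Introduction

Datasets are often assembled from users, sites or time periods that each supply a few observations. The analyst wants a property of the overall population, such as its distance from a reference or from a model class. The best estimators for these tasks rely on how often symbols repeat in an i.i.d. sample. Those statistics change when every source has its own distribution.

Garg, Pabbaraju, Shiragur and Valiant [1] formalized this setting and showed that the change can be costly. Testing uniformity on $k$ symbols takes $\Theta(\sqrt k)$ i.i.d. samples, but $\Omega(k)$ samples when each source supplies one draw. They gave sublinear testers for uniformity, identity and closeness with two or three draws per source. They left the complexity of other testing and estimation problems open.

There is a generic way to handle such data, which is to simulate an i.i.d. sample. It turns a sample size $n$ into $n^{1+1/c}$, so it is quadratic for one draw per source. This leads to our question: *how much can heterogeneity cost for a property that is stable under small changes of the distribution?*

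We answer it for Lipschitz properties. This class contains the distance to every set of distributions, and the optimal risk of every learning problem with losses in $[0,1]$. We assume neither symmetry nor additivity.

**Contributions.**

1. We show that the average distribution and the pooled empirical distribution can each be perturbed slightly so that $n$ i.i.d. samples cannot tell them apart (Section 4).
2. We deduce that plug-in on $N$ heterogeneous samples has error at most $2\varepsilon+O(n\log n/N)$, whenever some estimator has error $\varepsilon$ on $n$ i.i.d. samples. This gives general results on tolerant testing, robustness and privacy (Section 5.1).
3. We prove that the better of plug-in and simulation is optimal in the worst case (Section 5.2). At constant accuracy, up to $\log n/\log\log n$ draws per source are therefore no better than one, for a given total sample size.

**Related Work.** The closest work is [1], whose model we use. It also observes that a Poisson number of draws from each source reproduces the i.i.d. setting. Aliakbarpour and Silwal [2] test collections of sources under a structural condition.

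For i.i.d. data, optimal estimators improve on plug-in by a logarithmic factor for entropy, support size and distance to uniformity [3, 4, 5]. Similar gains hold for predicting unseen species [6] and for broad classes of additive properties [7]. Matching limits were proved for these properties, and plug-in is known to be nearly optimal for Wasserstein distances [8]. The closest general result is P. Valiant's canonical tester [9], which is optimal up to a factor $k^{o(1)}$ for continuous symmetric properties. Our upper bound uses the moment matching of Poisson mixtures developed in [10, 3, 4]. We apply it to the weights of sources, and use it to analyze an estimator.

Blanc and Valiant [11] convert robustness to oblivious corruption into robustness to adaptive corruption for arbitrary tasks. Their overhead is polynomial and depends on the domain. Our robustness corollary concerns Lipschitz properties only, and does not depend on the domain.

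Our lower bound uses Shamir's secret sharing [12]. Placing a checkable certificate inside the input is an idea from separations in tolerant testing [13], where secret sharing has also been used [14].

## 2 Background: Sampling and Approximation

Alphabets are finite or countable. For a signed measure $\mu$, we write $\|\mu\|$ for the total mass of $|\mu|$, so that $d_{TV}(P,Q)=\|P-Q\|/2$. The point mass at $z$ is $\delta_z$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Poisson Sampling

For a finite measure $m$, let $\Pi(m)$ be the law of the multiset that contains each symbol $x$ an independent $\mathrm{Poi}(m(x))$ number of times. Equivalently, the multiset consists of $\mathrm{Poi}(\|m\|)$ i.i.d. draws from $m/\|m\|$.

We multiply signed measures on multisets by convolution, which corresponds to taking the union of independent multisets. This product satisfies $\|\mu\nu\|\le\|\mu\|\|\nu\|$, and its unit $\mathbf 1$ is the point mass at the empty multiset. We have $\Pi(m+m')=\Pi(m)\Pi(m')$. Identifying a distribution $R$ with the law of a single draw gives

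$$\Pi(wR)=e^{-w}\sum_{j\ge0}\frac{w^jR^j}{j!}=\sum_{j\ge0}\frac{w^j(R-\mathbf 1)^j}{j!}.\tag{1}$$

### 2.2 Classical Tools

**Markov brothers' inequality.** A real polynomial $r$ of degree at most $L$ satisfies $\max_{[0,M]}|r'|\le(2L^2/M)\max_{[0,M]}|r|$.

**McDiarmid's inequality.** If changing one of $N$ independent inputs changes $f$ by at most $\ell$, then $\Pr(|f-\mathbb Ef|\ge y)\le2\exp(-2y^2/(N\ell^2))$.

**Paley–Wiener theorem.** Let $f$ be entire, with $|f(y)|\le Ce^{A|y|}$, and square integrable on $\mathbb R$. Then $f(y)=\int_{-A}^Aq(\xi)e^{i\xi y}d\xi$ for some $q\in L^2[-A,A]$.

**Noncentral chi-square law.** Let $X\sim\mathrm{Poi}(\theta^2/2)$. A chi-square variable with $2X+1$ degrees of freedom has the law of $(\theta+Z)^2$, where $Z$ is standard normal.

## 3 Problem Statement: Estimation Across Sources

**Sampling Model.** There are $T$ unknown distributions $P_1,\dots,P_T$ on a common alphabet. We observe $c$ draws from each, together with their source, and all draws are independent. The total sample size is $N=cT$. We write $\bar P=\frac1T\sum_tP_t$, and $\hat P$ for the empirical distribution of all $N$ draws.

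**Properties.** A property is a real function $F$ on the set of all distributions over the alphabet. It is *Lipschitz* if $|F(P)-F(Q)|\le d_{TV}(P,Q)$ for all $P,Q$.

**Definition 3.1.** For $n\ge2$, a property $F$ is *$(n,\varepsilon)$-estimable* if there is an estimator that, given $n$ i.i.d. samples from any $P$, is within $\varepsilon$ of $F(P)$ with probability at least $2/3$.

The median of a constant number of runs raises this probability to $0.99$, using $O(n)$ samples.

**Objective.** We seek the sample size that suffices for every Lipschitz property of a given i.i.d. complexity.

**Definition 3.2.** $N^*(n,\varepsilon,c)$ is the least $N_0$ with the following guarantee. For every alphabet, every $(n,\varepsilon)$-estimable Lipschitz $F$ and every $T$ with $cT\ge N_0$, some estimator is within $3\varepsilon$ of $F(\bar P)$ with probability at least $2/3$, for all $P_1,\dots,P_T$.

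Any constant larger than $2$ can replace $3$ in our results.

## 4 Using Heterogeneous Samples

We describe two strategies and then prove the lemma behind the analysis of the second.

### 4.1 Two Strategies

**Simulation (baseline).** Repeatedly choose a uniformly random source and take its next unused draw. With an unlimited supply, this produces i.i.d. samples from $\bar P$. A standard union bound shows that $n$ steps request more than $c$ draws from some source with probability at most

$$T\binom n{c+1}T^{-(c+1)}\le\frac{en}2\Big(\frac{en}N\Big)^c.$$

This is below $0.04$ when $N\ge100n^{1+1/c}$. Running the amplified estimator on the simulated sample gives

$$N^*(n,\varepsilon,c)=O(n^{1+1/c}).\tag{2}$$

**Pooling.** Forget the sources and return the plug-in value $F(\hat P)$. This strategy does not use the i.i.d. estimator. Continuity alone does not justify it, since $d_{TV}(\hat P,\bar P)$ can be arbitrarily close to $1$.

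### 4.2 From Pooling to Indistinguishability

Here we treat every draw as its own source, which covers all values of $c$.

**Lemma 4.1.** Let $Z_i\sim P_i$ be independent for $1\le i\le N$, with average distribution $\bar P$ and empirical distribution $\hat P$. For every $n\ge2$ there are random distributions $P'$ and $Q'$, defined jointly with the $Z_i$, such that

$$\mathbb E\,d_{TV}(P',\bar P)\le\frac{Cn\log n}N,\qquad\mathbb E\,d_{TV}(Q',\hat P)\le\frac{Cn\log n}N,$$

$$d_{TV}\big(\mathbb E[P'^{\otimes n}],\ \mathbb E[Q'^{\otimes n}]\big)\le0.01.$$

**Proof.** Set

$$\lambda=\frac{8n}N,\qquad L=\lceil\log_2(3200n)\rceil,\qquad M=\frac L{12},\qquad\eta=\frac{2\lambda L^2}M=\frac{192nL}N.$$

We bound both expected distances by $4\eta$. If $\eta>1/2$, take $P'=Q'=\bar P$. So assume $\eta\le1/2$, which implies $\lambda<M$.

*Step 1: a signed measure on weights.* Let $r$ be a polynomial of degree at most $L$. By the Markov brothers' inequality, $r$ varies by at most $\eta\max_{[0,M]}|r|$ on $[0,\lambda]$. It follows that $\max_{[0,M]}|r|\le2\max_{[\lambda,M]}|r|$, and hence

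$$|r(\lambda)-r(0)|\le2\eta\max_{[\lambda,M]}|r|.$$

The Hahn–Banach and Riesz representation theorems give a signed measure $\rho$ on $[\lambda,M]$, with $\|\rho\|\le2\eta\le1$, such that

$$r(\lambda)-r(0)=\int r\,d\rho\qquad\text{whenever }\deg r\le L.\tag{3}$$

Put $\sigma(dw)=(\lambda/w)\rho(dw)$, with positive and negative parts $\sigma_+$ and $\sigma_-$. Then $\int w\,|\sigma|(dw)\le2\eta\lambda$.

*Step 2: cancellation within a source.* For any distribution $R$, equation (1) gives

$$\frac{\Pi(wR)-\mathbf 1}w=\sum_{j\ge0}\frac{w^j(R-\mathbf 1)^{j+1}}{(j+1)!}.$$

For $w\le M$, the terms with $j>L$ have total norm at most

$$\sum_{j>L}\frac{(2M)^j}{j!}\le\sum_{j>L}\Big(\frac{2eM}j\Big)^j\le2^{-L}.$$

Apply (3) to each of the other terms and multiply by $\lambda$. This yields

$$\Big\|\Pi(\lambda R)-\mathbf 1-\lambda(R-\mathbf 1)-\int(\Pi(wR)-\mathbf 1)\,\sigma(dw)\Big\|\le2\lambda2^{-L}.\tag{4}$$

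Let $U_i(w)=\Pi(wP_i)$ and $V_i(w)=\mathbb E\,\Pi(w\delta_{Z_i})$. Use (4) with $R=P_i$, and then with $R=\delta_{Z_i}$ averaged over $Z_i$. Since $\mathbb E\delta_{Z_i}=P_i$, the terms $\lambda(R-\mathbf 1)$ cancel on subtraction. Therefore

$$\Big\|\int(U_i-V_i)\,d(\delta_\lambda+\sigma_--\sigma_+)\Big\|\le4\lambda2^{-L}.\tag{5}$$

*Step 3: the perturbations.* Draw weights $W_1,\dots,W_N$, independently of each other and of the $Z_i$, from the mixture

$$\frac{\delta_\lambda+\sigma_-+\sigma_+}{1+\|\sigma\|}.$$

Call $i$ *swapped* if its weight comes from the component $\sigma_+$. Define

$$m_P=\sum_{i\text{ not swapped}}W_iP_i+\sum_{i\text{ swapped}}W_i\delta_{Z_i},$$

$$m_Q=\sum_{i\text{ not swapped}}W_i\delta_{Z_i}+\sum_{i\text{ swapped}}W_iP_i.$$

Let $P'$ and $Q'$ be their normalizations.

When the component $\delta_\lambda$ is chosen, the $i$th term of $m_P$ equals $\lambda P_i$. Otherwise it differs from $\lambda P_i$ by at most $W_i+\lambda\le2W_i$ in norm. Hence

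$$\mathbb E\|m_P-\lambda N\bar P\|\le2N\int w\,|\sigma|(dw)\le4\eta\lambda N.$$

The triangle inequality gives $d_{TV}(P',\bar P)\le\|m_P-\lambda N\bar P\|/(\lambda N)$, so $\mathbb E\,d_{TV}(P',\bar P)\le4\eta$. The same argument applies to $Q'$ and $\hat P$.

*Step 4: comparing the samples.* By independence, each of $\mathbb E\Pi(m_P)$ and $\mathbb E\Pi(m_Q)$ is a product of $N$ probability laws. Their $i$th factors differ by the integral in (5), divided by $1+\|\sigma\|$. Replacing the factors one at a time gives

$$d_{TV}\big(\mathbb E\Pi(m_P),\mathbb E\Pi(m_Q)\big)\le2N\lambda2^{-L}\le\frac1{200}.$$

Every weight is at least $\lambda$, so both measures always have mass at least $8n$. Conditionally on either measure, its Poisson sample has fewer than $n$ points with probability at most $e^{-8n}(8e)^n\le e^{-4n}$. Otherwise, $n$ of its points chosen at random without replacement are i.i.d. from the normalized measure. The required distance is thus at most $1/200+2e^{-4n}\le0.01$. ∎

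## 5 The Cost of Heterogeneity

We first analyze pooling. We then show that no third strategy improves on both pooling and simulation in the worst case.

### 5.1 When Pooling Is Enough

**Theorem 5.1. Pooling estimates every estimable Lipschitz property.** Let $F$ be Lipschitz and $(n,\varepsilon)$-estimable. For all $c$, $T$ and $P_1,\dots,P_T$, with probability at least $0.95$,

$$|F(\hat P)-F(\bar P)|\le2\varepsilon+\frac{Cn\log n}N.$$

For any $\gamma\in(0,1)$, the bound holds with probability at least $1-\gamma$ after adding $2\sqrt{\log(2/\gamma)/N}$.

**Proof.** Let $A$ be an estimator with accuracy $\varepsilon$ and success probability $0.99$ that uses $n'=O(n)$ samples. Apply Lemma 4.1 with $n'$. Let $\Delta=O(n\log n/N)$ be $100$ times its bound on the expected distances. Each of $d_{TV}(P',\bar P)$ and $d_{TV}(Q',\hat P)$ then exceeds $\Delta$ with probability at most $0.01$.

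Run $A$ on a sample from $P'$. With probability at least $0.98$,

$$|A-F(\bar P)|\le\varepsilon+\Delta.$$

Since $F(\bar P)$ is a fixed number, this event depends only on the output of $A$. By Lemma 4.1, it has probability at least $0.97$ when $A$ is run on a sample from $Q'$.

In that second experiment, we also have $|A-F(\hat P)|\le\varepsilon+\Delta$ with probability at least $0.98$. Both events hold with probability at least $0.95$, which proves the first claim.

Changing one draw changes $F(\hat P)$ by at most $1/N$. By McDiarmid's inequality, $F(\hat P)$ is within $\sqrt{\log(2/\gamma)/(2N)}$ of its mean with probability at least $1-\gamma$. Taking $\gamma=1/2$ and using the first claim places that mean within $2\varepsilon+2\Delta+\sqrt{(\log2)/N}$ of $F(\bar P)$. The second claim follows. ∎

**Corollary 5.2.** Let $F$ be Lipschitz and $(n,\varepsilon)$-estimable, and let $N\ge Cn\log n/\varepsilon$. Each of the following holds with probability at least $2/3$, for any $c\ge1$.

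1. *Tolerant testing.* If $F$ is the distance to a set of distributions, thresholding $F(\hat P)$ distinguishes $F(\bar P)\le u$ from $F(\bar P)>u+6\varepsilon$.
2. *Robustness.* If an adversary inspects the data and replaces a fraction $f$ of it, the plug-in error is at most $3\varepsilon+f$.
3. *Privacy.* Adding Laplace noise of scale $1/(\alpha N)$ gives an $\alpha$-differentially private estimator with respect to one draw. Its error is at most $4\varepsilon$ if also $N\ge2/(\alpha\varepsilon)$.

**Proof.** Theorem 5.1 gives error at most $3\varepsilon$ with probability $0.95$. Each changed draw moves $F(\hat P)$ by at most $1/N$. The Laplace noise exceeds $\varepsilon$ in absolute value with probability at most $e^{-2}$. ∎

**Conclusions.** At constant accuracy, the quadratic cost of simulation becomes a logarithmic factor. The same proof covers properties of two unknown averages that are Lipschitz in each argument: apply Lemma 4.1 independently to both samples, which gives success probability at least $0.92$.

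With identical sources, Theorem 5.1 limits how far any estimator can improve on plug-in. Appendix C shows that its term $n\log n/N$ is sharp even then.

### 5.2 When Extra Draws Do Not Help

For uniformity testing, a second draw per source restores the i.i.d. rate at constant accuracy [1]. No constant number of draws does this for all Lipschitz properties.

**Theorem 5.3. The better of pooling and simulation is optimal in the worst case.** For every $B\ge1$ there are $a>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $\ n^{-1/3}\le\varepsilon\le a$, $\ 1\le c\le\log n$, and

$$N=cT\le a\,n\min\Big\{\frac{\log n}\varepsilon,\ n^{1/c}\Big\}.\tag{6}$$

Then there is an $(n,\varepsilon)$-estimable Lipschitz property on a finite alphabet for which every estimator with $c$ draws from each of $T$ sources has error greater than $B\varepsilon$ with probability at least $1/2$, for some choice of sources.

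The construction hides a bit so that $c+1$ draws from one source reveal it, while $c$ draws from every source reveal nothing. An i.i.d. sample occasionally hits a source $c+1$ times. An estimator of a Lipschitz property cannot trust such rare events, because a small change of the distribution can forge them.

We therefore use these events only to propose certificates, which are checked on fresh samples. Each certificate is itself hidden in a further layer of shares. The top layer has no certificate, and averaging over the layers makes its effect small.

**Proof.** Set

$$h=3B\varepsilon,\qquad K=64hN,\qquad D=\lceil6B\rceil.$$

Throughout, $a$ is sufficiently small and $n_0$ sufficiently large in terms of $B$.

*Step 1: a measure of diversity.* For $v\ge0$ and $p\ge0$, define

$$s(v)=\Big(\frac{\sin\sqrt v}{\sqrt v}\Big)^4,\qquad\zeta(v)=\int_v^\infty s(y)\,dy,\qquad\phi_K(p)=\int_0^p\big(\zeta(0)-\zeta(Ky)\big)dy,$$

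with $s(0)=1$. We have $0\le s(v)\le\min\{1,v^{-2}\}$, and $s(v)\ge(1-v/6)^4\ge1/2$ for $v\le3/4$. Since $\phi_K''(p)=Ks(Kp)$, the function $\phi_K$ is convex and satisfies

$$0\le\phi_K'\le2,\qquad0\le\phi_K(p)\le\frac{Kp^2}2,\qquad\phi_K(p)\ge\frac{Kp^2}4\ \text{ if }Kp\le\frac34.\tag{7}$$

For a nonnegative array $\mu$ indexed by $[T]\times[8c]$, with row sums $\mu_t$, let

$$G(\mu)=\frac14\sum_t\Big[2c\,\phi_K\Big(\frac{\mu_t}{2c}\Big)-\sum_x\phi_K(\mu_{t,x})\Big].$$

Let $\tau_t$ be the mass of row $t$ outside its $c$ largest entries. We need three facts.

* **(G1)** $|G(\mu)-G(\mu')|\le\|\mu-\mu'\|/2$. Indeed, (7) bounds every partial derivative by $1/2$ in absolute value.
* **(G2)** $G(\mu)\le8hT\sum_t\tau_t^2$. The number $\mu_t/(2c)$ is the average of the $c$ largest entries of row $t$ and $c$ copies of $\tau_t/c$. By convexity, the $t$th bracket is at most $c\,\phi_K(\tau_t/c)\le K\tau_t^2/(2c)$.
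* **(G3)** $G(\mu)\ge h$ when $\mu$ is the uniform distribution. Here $K/(2N)=32h\le3/4$, so (7) gives $G(\mu)\ge\frac14\big(\frac K{8N}-\frac K{16N}\big)=h$.

*Step 2: the property.* We define prime fields $\mathbb F_1,\dots,\mathbb F_{D+1}$ of order greater than $8c$, and tables over them, by recursion.

A *level-$j$ table* is a map $g:[T]\times[8c]\to\mathbb F_j$ whose rows $g(t,\cdot)$ are polynomials of degree at most $c$ with a common constant term, called the *secret*. At level $1$, the secret must be $0$ or $1$. Choose $\mathbb F_{j+1}$ large enough to give distinct codes to all level-$j$ tables. At level $j+1$, the secret must be one of these codes.

A level-$j$ table $g$ thus determines a chain $g=g_j,g_{j-1},\dots,g_1$. We call the secret of $g_1$ the *bit* of $g$.

The alphabet consists of tuples $(t,x,y_1,\dots,y_{D+1})$ with $t\in[T]$, $x\in[8c]$ and $y_j\in\mathbb F_j$. For a distribution $P$ and a level-$j$ table $g$, let $\mu^g_{t,x}$ be the probability that a symbol starts with $(t,x)$ and has $y_j=g(t,x)$.

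The *score* of $g$ is $\min_{i\le j}G(\mu^{g_i})$, clipped to $[0,h]$. Let $F_j(P)$ be the largest score of a level-$j$ table with bit $1$, and define

$$F(P)=\frac1D\sum_{j=1}^DF_j(P).$$

By (G1), each map $P\mapsto G(\mu^g)$ is Lipschitz. Minima, maxima, clipping and averages preserve this, so $F$ is Lipschitz. Removing the top table from a chain cannot lower its score.

*Step 3: the sources reveal nothing.* Fix a bit $\beta$. Choose $g_1$ uniformly among level-$1$ tables with secret $\beta$. Then choose each $g_{j+1}$ uniformly among tables whose secret is the code of $g_j$. Let $P_t$ be uniform on the $8c$ symbols

$$(t,x,g_1(t,x),\dots,g_{D+1}(t,x)),\qquad x\in[8c].$$

If $\beta=1$, every array $\mu^{g_j}$ is uniform under $\bar P$. By (G3), $F(\bar P)=h$.

If $\beta=0$, any level-$1$ table with bit $1$ has a different polynomial from $g_1$ in every row. It therefore agrees with $g_1$ in at most $c$ positions per row, so its array has $\tau_t=0$ for all $t$. By (G2), every table with bit $1$ has score $0$, and $F(\bar P)=0$.

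The observed pairs $(t,x)$ are independent of the tables and include at most $c$ positions per row. A uniformly random polynomial of degree at most $c$ with a prescribed constant term takes independent uniform values at any $c$ distinct nonzero points [12]. Hence, given the positions, the values of $g_j$ at the distinct observed positions are uniform and independent of $\beta,g_1,\dots,g_{j-1}$.

By induction on $j$, the data have the same law for both values of $\beta$. For some instance, any estimator therefore errs by at least $h/2>B\varepsilon$ with probability at least $1/2$.

*Step 4: $n$ i.i.d. samples suffice.* Let $P$ be an arbitrary distribution on the alphabet. A *batch* is a sample with law $\Pi(nP/4)$. We use two lemmas, proved in Appendices A and B for the present parameters.

**Lemma 5.4.** Given a table $g$, one batch suffices to estimate $G(\mu^g)$ within $\varepsilon/4$, with failure probability $\exp(-\Omega(n^{0.1}))$.

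**Lemma 5.5.** Let $g$ be a level-$j$ table with $G(\mu^g)\ge\varepsilon/4$. With probability at least $1-1/(10D)$, a batch contains $c+1$ symbols that have the same $t$, distinct values of $x$, and $y_j=g(t,x)$.

Take two independent batches. Together they require at most $n$ samples with probability $1-o(1)$. If they require more, output $0$.

For each $j\le D$, form a list from the first batch as follows. For every $c+1$ symbols with the same $t$ and distinct $x$, interpolate their coordinates $y_{j+1}$ by a polynomial of degree at most $c$. If its constant term is the code of a level-$j$ table with bit $1$, add that table to the list.

Use the second batch to estimate the scores of all listed tables. Their chains contain at most $D^2n^{c+1}=\exp(O(\log^2n))$ tables. By Lemma 5.4 and a union bound, all estimated scores are accurate within $\varepsilon/4$ with probability $1-o(1)$.

Let $\hat F_j$ be the largest estimated score on list $j$, or $0$ if the list is empty. We claim that, with probability at least $0.9-o(1)$,

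$$F_{j+1}(P)-\varepsilon/4\le\hat F_j\le F_j(P)+\varepsilon/4\qquad\text{for all }j\le D.\tag{8}$$

The upper bound follows from the accuracy of the scores. The lower bound is immediate if $F_{j+1}(P)\le\varepsilon/4$. Otherwise, fix a table $g$ attaining $F_{j+1}(P)$. It satisfies $G(\mu^g)\ge\varepsilon/4$. By Lemma 5.5, its secret is recovered except with probability $1/(10D)$. The level-$j$ table encoded by this secret is then on list $j$, and its score is at least $F_{j+1}(P)$. A union bound over $j$ proves (8).

Averaging (8) gives

$$\Big|\frac1D\sum_{j=1}^D\hat F_j-F(P)\Big|\le\frac\varepsilon4+\frac{F_1(P)-F_{D+1}(P)}D\le\frac\varepsilon4+\frac hD\le\varepsilon.$$

Thus $F$ is $(n,\varepsilon)$-estimable. ∎

**Theorem 5.6. The worst-case cost is determined up to constants.** There are absolute constants $a>0$ and $n_0$ such that, for $n\ge n_0$, $\ n^{-1/3}\le\varepsilon\le a$ and $1\le c\le\log n$,

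$$N^*(n,\varepsilon,c)=\Theta\Big(n\min\Big\{\frac{\log n}\varepsilon,\ n^{1/c}\Big\}\Big).$$

For $c\ge\log n$, we have $N^*(n,\varepsilon,c)=O(n)$.

**Proof.** The upper bounds follow from (2) and Theorem 5.1. For the lower bound, apply Theorem 5.3 with $B=3$ and the largest $T$ allowed by (6). ∎

**Conclusions.** At small constant accuracy, the worst-case overhead is $\Theta(\log n)$ for every $c\le\log n/\log\log n$. In this range, an estimator that discards the source labels is optimal. The overhead then falls as $n^{1/c}$ and becomes constant when $c$ is of order $\log n$.

## 6 Conclusions and Future Work

Every Lipschitz property that can be estimated from i.i.d. data can also be estimated by pooling heterogeneous data, with an overhead of $O(\log n/\varepsilon)$ that does not depend on the alphabet. Together with simulation, this gives the optimal worst-case overhead in the range of Theorem 5.6.

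Two limits of these results suggest further work. The hard properties of Theorem 5.3 use symbols of length polynomial in $n$, so the worst-case overhead on small alphabets may be lower. Also, Theorem 5.1 uses an estimator that is valid for all distributions, including those near the empirical one. It does not cover estimators that work only under a promise on the distribution.

## References

[1] S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

[2] M. Aliakbarpour and S. Silwal. Testing properties of multiple distributions with few samples. ITCS, 2020.

[3] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.

[4] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

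[5] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inf. Theory, 2015.

[6] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[7] Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. ICML, 2020.

[8] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[9] P. Valiant. Testing symmetric properties of distributions. SIAM J. Comput., 2011.

[10] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.

[11] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.

[12] A. Shamir. How to share a secret. Commun. ACM, 1979.

[13] E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. Theory of Computing, 2006.

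[14] O. Ben-Eliezer, E. Fischer, A. Levi and R. Rothblum. Hard properties with (very) short PCPPs and their applications. ITCS, 2020.

## Appendix A: Proof of Lemma 5.4

Write $n_1=n/4$. We first construct an unbiased estimator of $\phi_K(p)$ with small increments.

The function $s$ is entire and satisfies $|s(v)|\le e^{4\sqrt{|v|}}$. Hence $\zeta(v)=\zeta(0)-\int_0^vs$ extends to an entire function, and $|\zeta(y^2)|\le Ce^{5|y|}$. For real $y$ we have $0\le\zeta(y^2)\le\min\{2,y^{-2}\}$. The Paley–Wiener theorem, applied to this real even function, gives a real $q\in L^1[-5,5]$ with

$$\zeta(y^2)=\int_{-5}^5q(\xi)\cos(\xi y)\,d\xi.$$

Let $\Gamma_r$ be chi-square with $2r+1$ degrees of freedom, and put $\omega_\xi=\xi\sqrt{K/(2n_1)}$. For integers $r\ge0$, define

$$v_K(r)=\zeta(0)-\int_{-5}^5q(\xi)\,e^{\omega_\xi^2/2}\,\mathbb E\cos\big(\omega_\xi\sqrt{\Gamma_r}\big)\,d\xi,\qquad u_K(r)=\frac1{n_1}\sum_{i<r}v_K(i).$$

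Let $X\sim\mathrm{Poi}(n_1p)$ and $\theta=\sqrt{2n_1p}$. The noncentral chi-square law gives

$$\mathbb E\cos(\omega\sqrt{\Gamma_X})=\mathbb E\cos(\omega(\theta+Z))=e^{-\omega^2/2}\cos(\omega\theta).$$

Since $\omega_\xi\theta=\xi\sqrt{Kp}$, we obtain $\mathbb Ev_K(X)=\phi_K'(p)$. Also $\frac d{dp}\mathbb Eu_K(X)=n_1\mathbb E[u_K(X+1)-u_K(X)]=\phi_K'(p)$, and $u_K(0)=0$. Therefore

$$\mathbb Eu_K(X)=\phi_K(p),\qquad|u_K(r+1)-u_K(r)|\le\frac{Ce^{25K/n}}n.\tag{9}$$

This holds for every $K>0$.

Now let $X_{t,x}$ count the symbols of the batch in the event that defines $\mu^g_{t,x}$, and let $X_t=\sum_xX_{t,x}$. Since $2c\,\phi_K(p/(2c))=\phi_{K/(2c)}(p)$, the statistic

$$\hat G=\frac14\sum_t\Big[u_{K/(2c)}(X_t)-\sum_xu_K(X_{t,x})\Big]$$

is unbiased for $G(\mu^g)$. By (6), $K\le192Ba\,n\log n$, so $e^{25K/n}\le n^{0.05}$ for small $a$. Adding one symbol to the batch thus changes $\hat G$ by at most $\ell=Cn^{-0.95}$.

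Let $R$ be the size of the batch. Except with probability $\exp(-\Omega(n^{0.1}))$, we have $|R-n_1|\le n^{0.55}$, and in particular $R\le n$. The function $r\mapsto\mathbb E[\hat G\mid R=r]$ has increments at most $\ell$, so on this event

$$\big|\mathbb E[\hat G\mid R]-\mathbb E\hat G\big|\le\ell\,(n^{0.55}+\sqrt{n_1}).$$

Given $R$, the symbols are i.i.d., and replacing one changes $\hat G$ by at most $2\ell$. By McDiarmid's inequality, $\hat G$ is within $\ell n^{0.55}$ of its conditional mean except with probability $2\exp(-n^{0.1}/2)$. The total error is $O(n^{-0.4})$, which is at most $\varepsilon/4$ for large $n$. ∎

## Appendix B: Proof of Lemma 5.5

Let $\tau_t$ refer to the array $\mu^g$. From (G2) and $h=3B\varepsilon$,

$$\frac1T\sum_t\tau_t^2\ge\frac1{96BT^2}.\tag{10}$$

Generate the batch as a Poisson process on the time interval $[0,1]$, and keep only the symbols that agree with $g$. Different rows evolve independently. While at most $c$ positions of row $t$ have appeared, new positions arrive at rate at least $z_t=n\tau_t/4$. Row $t$ therefore supplies the required symbols with probability at least

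$$\pi_t=\Pr(\mathrm{Poi}(z_t)\ge c+1).$$

Put $Y=40D$. If $z_t\ge Yc$ for some $t$, Chebyshev's inequality gives $1-\pi_t\le4/z_t\le1/(10D)$, and the lemma follows.

Otherwise $z_t/Y\le c$ for all $t$, and

$$\pi_t\ge\Pr(\mathrm{Poi}(z_t/Y)=c+1)\ge\frac{e^{-c}(z_t/Y)^{c+1}}{(c+1)!}\ge\Big(\frac{z_t}{6Yc}\Big)^{c+1}.$$

Let $\kappa=1/(24Y\sqrt{96B})$. Since $c+1\ge2$, the power mean inequality and (10) give

$$\sum_t\pi_t\ge T\Big(\frac{\kappa n}N\Big)^{c+1}=\frac{\kappa n}c\Big(\frac{\kappa n}N\Big)^c\ge\frac\kappa c\Big(\frac\kappa a\Big)^c\ge\frac{\kappa^2}a.$$

The second inequality uses $N\le an^{1+1/c}$. The last uses $a\le\kappa/2$ and $2^{c-1}\ge c$. All rows fail with probability at most $\exp(-\kappa^2/a)$, which is at most $1/(10D)$ for small $a$. ∎

## Appendix C: Sharpness of the Plug-in Bound for Identical Sources

Let $K=(n\log n)/500$, and consider the symmetric additive property

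$$F(P)=\frac14\sum_x\phi_K(P(x)).$$

It is Lipschitz by (7). The estimator (9) and the concentration argument of Appendix A show that it is $(n,Cn^{-0.4})$-estimable for large $n$.

Take $N\ge2K$ i.i.d. samples from the uniform distribution $P$ on $4N$ symbols. By (7), $F(P)\le K/(32N)$. Convexity gives $\phi_K(j/N)\ge j\,\phi_K(1/N)$ for every integer $j\ge0$, so every sample satisfies

$$F(\hat P)\ge\frac N4\,\phi_K(1/N)\ge\frac K{16N}.$$

The plug-in error is therefore always at least $K/(32N)=\Omega(n\log n/N)$. ∎
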